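# Rotating the Bridge Sensors in Consensus-Based Distributed LMS

Claude

*Autonomous unpublished manuscript*

***Abstract*—The distributed least mean-square (D-LMS) algorithm of Schizas, Mateos and Giannakis routes all exchanges through "bridge" sensors, whose batteries drain first. This paper asks whether the bridge role can be passed around while the algorithm runs. Multipliers of idle bridges are retained, so that handovers do not displace the desired solution. Consider first the original small-gain tuning, small step-sizes, and a schedule made of i.i.d. rounds of $n$ iterations. The algorithm is stable if $n\varrho<2$ and, for bounded regressors, diverges in mean square if $n\varrho>2$, where $\varrho$ is an explicit variance parameter. Hence, on every network, random choice among bridge sets with different Laplacians fails once rounds exceed a constant length, whereas any fixed cyclic order is stable. For arbitrary schedules, we determine exactly the worst-case rate of the consensus loop over networks with given Laplacian eigenvalue bounds. The original loop can be made safe in this sense if and only if the bounds have ratio below three. One additional gain removes this restriction, and attains the best worst-case rate of any linear time-invariant consensus regulator with integral action. The retuned algorithm sends no extra messages. For small step-sizes and collectively exciting ergodic regressors, its errors are bounded in probability over noisy links, under every schedule that respects the bounds and is independent of the data and noise.**

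***Index Terms*—Bridge sensors, distributed estimation, LMS algorithm, switched systems.**

## I. Introduction

A wireless sensor network (WSN) can save energy by letting a few sensors collect and redistribute the messages of their neighbors. Those few are then exhausted early, which is why clustering protocols reassign the role periodically, often at random [3]. The D-LMS algorithm of [11] has such a hierarchy: sensors reach consensus through a set of bridges. Its authors expect the bridges to fail first [11, Remark 4] and leave the design of the consensus gains open [11, Remark 6]. Their analysis keeps the bridge set fixed. Rotating it is an obvious remedy, but the bridges also carry the Lagrange multipliers that enforce agreement.

Several related problems have been studied. Primal-dual adaptive networks with fixed topology are analyzed in [15]. The alternating-direction method of multipliers converges under i.i.d. activations when local subproblems are solved exactly [4], whereas D-LMS takes a single stochastic gradient step. For switching graphs and noiseless links, sufficient conditions are known for proportional-integral (PI) dynamics [6], gradient tracking [9], and linear agents [16].

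The closest work is [13], which certifies rates over time-varying graphs by a semidefinite program. It includes a destabilizing graph sequence for one known method, and designs an algorithm whose consensus loop has the form used here. Tightness of its certificates is supported numerically, and optimality of its design is conjectured. The worst-case matrices in [13] and [2] need not have nonnegative weights, let alone arise from bridge sets.

The present paper gives exact conditions for rotating bridges.

1. For the original small-gain tuning on any given network, we find the mean-square threshold for i.i.d. rounds (Proposition 1). Slow alternation between any two different bridge Laplacians can also cause divergence (Proposition 2). Both instability results assume bounded regressors.
2. We show that the circle criterion, a classical sufficient test, is attained by actual bridge sets on unweighted networks (Proposition 3). This gives the safe gains in closed form.
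3. We find the best worst-case rate among linear time-invariant regulators of any order that act on the consensus error and have integral action. A PI regulator attains it (Proposition 4).

The stability results allow noisy links. Unlike [11], they do not require each sensor to have a nonsingular regressor covariance.

Section II states the problem and Section III constructs the algorithm. Section IV contains the results, and Section V concludes. Proofs are in the Appendix.

*Notation:* $\|\cdot\|$ is the 2-norm, $\rho(\cdot)$ the spectral radius, and $\mathrm{bdiag}$ a block diagonal matrix. The all-ones vector is $\mathbf 1$, and $\boldsymbol\Pi$ is the orthogonal projector onto $\mathbf 1^\perp$. Matrices indexed by sensors act on stacked $p$-vectors through a Kronecker factor $\mathbf I_p$, which is suppressed.

## II. Preliminaries and Problem Statement

The WSN is an undirected graph on $J\ge2$ sensors. The neighborhood $\mathcal N_j$ of sensor $j$ includes $j$. At time $t$, sensor $j$ acquires a regressor $\mathbf h_j(t)\in\mathbb R^p$ and an observation $x_j(t)$. All sensors seek

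$$\mathbf s_0=\arg\min_{\mathbf s}\sum_{j=1}^J E\big[(x_j(t)-\mathbf h_j^T(t)\mathbf s)^2\big].\tag{1}$$

A set $\mathcal B$ is a *bridge set* if the links with an endpoint in $\mathcal B$ form a connected spanning subgraph. This is equivalent to the definition in [11]. Let $\mathbf P_b$ be the orthogonal projector onto the zero-sum vectors supported on $\mathcal N_b$. The two-hop Laplacian of [11], with equal penalty weights, is

$$\mathbf A_{\mathcal B}:=\sum_{b\in\mathcal B}\mathbf P_b.\tag{2}$$

It annihilates $\mathbf 1$ and is positive definite on $\mathbf 1^\perp$. A *schedule* is a sequence of bridge sets $\mathcal B(t)$, and $\mathbf A(t):=\mathbf A_{\mathcal B(t)}$. The following are assumed throughout.

a1) *The graph is connected.*

a2) *The data $\{x_j(t),\mathbf h_j(t)\}_{j=1}^J$ are jointly stationary and ergodic, with finite second moments and $\sum_jE[\mathbf h_j\mathbf h_j^T]\succ\mathbf 0$.*

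a3) *The link noise vectors have uniformly bounded mean norms.*

a4) *The schedule is deterministic, or independent of the data and link noise.*

Regressors are called *bounded* if their norms are below a deterministic constant. The problem is to determine which schedules D-LMS tolerates, and how to tune it when the schedule is unknown.

## III. The Rotating D-LMS Algorithm

### A. Algorithm Construction

Sensor $j$ keeps an estimate $\mathbf s_j$ and a scaled multiplier $\mathbf u_j^b$ for each $b\in\mathcal N_j$. For every active bridge $b\in\mathcal B(t)$ and every $j\in\mathcal N_b$,

$$\bar{\mathbf s}_b(t)=|\mathcal N_b|^{-1}\sum_{l\in\mathcal N_b}\big[\mathbf u_l^b(t-1)+\mathbf s_l(t)+\bar{\boldsymbol\eta}_b^l(t)\big],\tag{3}$$

$$\mathbf u_j^b(t)=\mathbf u_j^b(t-1)+\mathbf s_j(t)-\bar{\mathbf s}_b(t)-\boldsymbol\eta_j^b(t),\tag{4}$$

where $\bar{\boldsymbol\eta}$ and $\boldsymbol\eta$ are link noises. For $b\notin\mathcal B(t)$, set $\mathbf u_j^b(t)=\mathbf u_j^b(t-1)$. With $e_j(t+1):=x_j(t+1)-\mathbf h_j^T(t+1)\mathbf s_j(t)$, every sensor then computes

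$$\mathbf s_j(t+1)=\mathbf s_j(t)+2\mu\mathbf h_j(t+1)e_j(t+1)-\kappa\sum_{b\in\mathcal N_j}\big[\mathbf u_j^b(t)-\mathbf u_j^b(t-1)+a\,\mathbf u_j^b(t)\big].\tag{5}$$

Here $\mu$ is the step-size, $\kappa>0$ the consensus gain, and $a>0$ the relative integral gain. Initial values are deterministic and satisfy

$$\sum_{j\in\mathcal N_b}\mathbf u_j^b(-1)=\mathbf 0\quad\text{for all }b.\tag{6}$$

Take $a=1$, a fixed bridge set, and zero idle multipliers. Then (3)–(5) are recursions (14)–(16) of [11] with common parameters $\varepsilon,c$, where $\mathbf v_j^b=\varepsilon c\,\mathbf u_j^b$ and $\kappa=\mu\varepsilon^2c$. For any $a$, an iteration uses the same exchanges as D-LMS with bridge set $\mathcal B(t)$.

### B. Consensus Controller Form

Stack the errors $\mathbf s_j-\mathbf s_0$ in $\tilde{\mathbf s}$, and the sums $\sum_b\mathbf u_j^b(t-1)$ in $\mathbf y(t)$. Define

$$\mathbf m:=(\mathbf I-\boldsymbol\Pi)\tilde{\mathbf s},\qquad \mathbf d:=\boldsymbol\Pi\tilde{\mathbf s},\qquad \mathbf w:=\sqrt\kappa\,\boldsymbol\Pi\mathbf y.$$

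Write $\boldsymbol\xi:=(\mathbf d,\mathbf w)$, $\boldsymbol\zeta:=(\mathbf m,\boldsymbol\xi)$, and $\mathbf H(t):=2\,\mathrm{bdiag}(\mathbf h_j(t)\mathbf h_j^T(t))$.

**Lemma 1:** *The state obeys*

$$\boldsymbol\zeta(t+1)=\big[\mathrm{bdiag}(\mathbf I,\mathbf T(t))-\mu\boldsymbol{\mathcal H}(t+1)\big]\boldsymbol\zeta(t)+\mathbf f(t),\tag{7}$$

*where $\boldsymbol{\mathcal H}\boldsymbol\zeta:=((\mathbf I-\boldsymbol\Pi)\mathbf H\tilde{\mathbf s},\,\boldsymbol\Pi\mathbf H\tilde{\mathbf s},\,\mathbf 0)$ and*

$$\mathbf T(t):=\begin{bmatrix}\mathbf I-(1+a)\kappa\mathbf A(t)&-a\sqrt\kappa\,\mathbf I\\ \sqrt\kappa\,\mathbf A(t)&\mathbf I\end{bmatrix}.\tag{8}$$

*Both $\mathbf f(t)$ and $(\mathbf I-\boldsymbol\Pi)\mathbf y(t)$ have uniformly bounded mean norms. They vanish if links are ideal and $x_j=\mathbf h_j^T\mathbf s_0$.*

We call $\boldsymbol\xi(t+1)=\mathbf T(t)\boldsymbol\xi(t)$ the *consensus loop*. The *noise-free recursion* is (7) with $\mathbf f=\mathbf 0$. It also governs the difference between two runs with the same schedule, data and noise. Every initial state $\boldsymbol\zeta(0)$ is compatible with (6), because the ranges of the $\mathbf P_b$ span $\mathbf 1^\perp$.

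*Remark 1 (Why Multipliers Are Retained):* Suppose links are ideal and the LMS terms are replaced by exact gradients. The vectors $2E[\mathbf h_j(x_j-\mathbf h_j^T\mathbf s_0)]$, stacked in $\mathbf g$, sum to zero but need not vanish. The point $\tilde{\mathbf s}=\mathbf 0$, $\mathbf y=\mu\mathbf g/(\kappa a)$ is then stationary under every schedule. A handover that changes $\mathbf y$, for instance by discarding old multipliers, pushes the estimates away from $\mathbf s_0$. Over ideal links, all handovers that preserve $\mathbf y$ and the zero-sum property (6) produce the same estimates as (3)–(5).

## IV. Stability and Rate Analysis

The algorithm is called *stable* if the noise-free recursion converges to zero exponentially, almost surely (a.s.), and if with noise

$$\lim_{R\to\infty}\sup_t\Pr\big[\|\tilde{\mathbf s}(t)\|+\|\mathbf y(t)\|\ge R\big]=0.$$

The latter is the weak stochastic boundedness of [12] and [11]. The algorithm *diverges* if the noise-free recursion has an initial state from which $\limsup_t t^{-1}\log\|\tilde{\mathbf s}(t)\|>0$ for every realization. Since $\mathbf w$ is a running sum of the vectors $\sqrt\kappa\mathbf A\mathbf d$, exponential growth of $\boldsymbol\zeta$ suffices for this.

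Two lemmas transfer properties of the loop to the algorithm.

**Lemma 2:** *Let $\kappa,a$ stay bounded and $\mu/\kappa\to0$ as $\mu\to0$. Fix an integer $n$ and $c,C>0$, and let $\boldsymbol\Phi_k$ be the loop transition matrix from time $kn$ to $(k+1)n$. Suppose that for each small $\mu$ there is a quadratic form $Q$, with $C^{-1}\|\boldsymbol\xi\|^2\le Q(\boldsymbol\xi)\le C\|\boldsymbol\xi\|^2$, such that*

$$E\big[Q(\boldsymbol\Phi_k\boldsymbol\xi)\mid\mathcal B(t),\,t<kn\big]\le(1-c\kappa)Q(\boldsymbol\xi)\quad\text{for all }k,\boldsymbol\xi.\tag{9}$$

*Then the algorithm is stable for $\mu<\mu_0$, where $\mu_0>0$ depends on the schedule only through $n,c,C$. If the regressors are bounded and i.i.d. in time, the noise-free recursion also decays exponentially in mean square.*

**Lemma 3:** *If $\rho(\boldsymbol\Phi)>1$, there are $\epsilon,c>0$, $\beta>1$ and a vector $\boldsymbol\zeta_0$ such that $\|\boldsymbol\Phi_k\cdots\boldsymbol\Phi_1\boldsymbol\zeta_0\|\ge c\beta^k$ whenever all $\|\boldsymbol\Phi_l-\boldsymbol\Phi\|\le\epsilon$.*

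### A. The Original Tuning

In this subsection $a=1$ and $\kappa=\kappa_0\mu^{1-\gamma}$ with $\kappa_0>0$ and $\gamma\in(0,1)$, as in [11, Sec. IV]. The network is arbitrary, and Laplacians are restricted to $\mathbf 1^\perp$.

Let the schedule consist of i.i.d. *rounds*, each a random sequence of $n$ bridge sets whose law does not depend on $\mu$. Let $\hat{\mathbf A}$ be the average of $\mathbf A(t)$ over a round, and set

$$\bar{\mathbf A}:=E[\hat{\mathbf A}],\qquad \mathbf W:=\bar{\mathbf A}^{-1/2}(\hat{\mathbf A}-\bar{\mathbf A})\bar{\mathbf A}^{-1/2}.$$

Write $\langle\mathbf U\rangle:=\sum_k\mathbf E_k\mathbf U\mathbf E_k$, where the $\mathbf E_k$ project onto the eigenspaces of $\bar{\mathbf A}$. On symmetric matrices that commute with $\bar{\mathbf A}$, define

$$\mathcal S(\mathbf X):=\langle E[\mathbf W\mathbf X\mathbf W]\rangle,\qquad\varrho:=\rho(\mathcal S).\tag{10}$$

If $\bar{\mathbf A}$ has simple eigenvalues $\lambda_k$ and unit eigenvectors $\boldsymbol\phi_k$, then $\varrho$ is the largest eigenvalue of the matrix with entries $\mathrm{var}(\boldsymbol\phi_k^T\hat{\mathbf A}\boldsymbol\phi_l)/(\lambda_k\lambda_l)$.

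**Proposition 1:** *We have $\varrho=0$ if and only if $\hat{\mathbf A}$ is deterministic. For all sufficiently small $\mu$, the following hold.*

*i) If $n\varrho<2$, the algorithm is stable. For bounded i.i.d. regressors, the noise-free recursion also decays exponentially in mean square.*

*ii) If $n\varrho>2$ and the regressors are bounded, then $\limsup_t t^{-1}\log E\|\tilde{\mathbf s}(t)\|^2>0$ in the noise-free recursion, for some initial estimates and zero initial multipliers.*

If one bridge set is drawn and held for a whole round, $\varrho$ does not depend on $n$. Random reassignment therefore fails for every holding time above $2/\varrho$, and reducing $\mu$ does not help. If instead each round visits every set of a given list once, in fixed or shuffled order, then $\varrho=0$ and any fixed holding time is safe for small $\mu$.

Cyclic schedules can still fail when holding times grow as $\mu$ decreases.

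**Proposition 2:** *Let the regressors be bounded, and let two bridge sets have different Laplacians. There are $c,C>0$ such that, for all small $\mu$ and every integer $1\le n\le c/\kappa$, some holding times $n_1,n_2\in[n,\,n+C\kappa^{-1/2}]$ make the algorithm diverge under periodic alternation between the two sets.*

### B. Arbitrary Schedules

In the loop, each sensor filters its consensus error $[\kappa\mathbf A(t)\mathbf s(t)]_j$ through the PI regulator $K(z)=1+az/(z-1)$, and subtracts the output from its estimate. Consider now any nonzero proper real rational $K$, common to all sensors. Let

$$G(z):=K(z)/(z-1)=\mathbf c^T(z\mathbf I-\mathbf F)^{-1}\mathbf b$$

be a minimal realization. With $\mathbf A(t)$ restricted to $\mathbf 1^\perp$, the loop becomes

$$\boldsymbol\xi(t+1)=\big(\mathbf I\otimes\mathbf F-\kappa\mathbf A(t)\otimes\mathbf b\mathbf c^T\big)\boldsymbol\xi(t).\tag{11}$$

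Fix $0<\ell_1<\ell_2$. A schedule is *admissible* if the nonzero eigenvalues of every $\kappa\mathbf A(t)$ lie in $[\ell_1,\ell_2]$. The bridge sets dictate the ratio $\ell_2/\ell_1$, and $\kappa$ sets the scale. The *worst-case rate* $r(K)$ is the supremum of $\limsup_t\|\boldsymbol\xi(t)\|^{1/t}$ over all networks, gains $\kappa$, admissible schedules and initial states.

**Proposition 3:** *Let $\mathcal D$ be the closed complex disc with diameter $[\ell_1,\ell_2]$. Then*

$$r(K)=\max_{\ell\in\mathcal D}\rho(\mathbf F-\ell\,\mathbf b\mathbf c^T),\tag{12}$$

*and periodic schedules approach the supremum.*

The upper bound is the classical circle criterion. The new part is the lower bound: although each bridge Laplacian has a real spectrum, rotation can imitate any complex gain inside $\mathcal D$.

**Corollary 1:** *Put $\theta_i:=1/\ell_i-(2+a)/4$. The PI loop has $r(K)<1$ if and only if*

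$$\theta_2>0\quad\text{and}\quad\sqrt{\theta_1}-\sqrt{\theta_2}<1/\sqrt a.\tag{13}$$

*i) If (13) holds, then for each network, data process and $\kappa$ there is $\mu_0>0$ such that the algorithm is stable for all $\mu<\mu_0$ and all admissible schedules.*

*ii) Suppose $\theta_2<0$, or $\theta_2>0$ and the second inequality is strictly reversed. Then there are a network, a gain $\kappa$ and an admissible periodic schedule for which the algorithm diverges with bounded regressors and all small $\mu$.*

*iii) For $a=1$, the interval $[\ell_1,\ell_2]$ can be rescaled to satisfy (13) if and only if $\ell_2/\ell_1<3$.*

### C. The Optimal Regulator

A constant mismatch between local gradients leaves a disagreement proportional to $1/K(1)$. Removing it requires *integral action*, that is, a pole of $K$ at $z=1$. Let $\delta:=(\ell_2-\ell_1)/(\ell_2+\ell_1)$.

**Proposition 4:** *The minimum of $r(K)$ over regulators with a pole of order $k\ge1$ at $z=1$ is $\delta^{1/(k+1)}$. In particular, integral action forces $r(K)\ge\sqrt\delta$.*

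*If the nonzero eigenvalues of all Laplacians used lie in $[\lambda,\Lambda]$, with $\lambda<\Lambda$, the PI gains*

$$\kappa=\frac{2}{\lambda+\Lambda},\qquad a=\frac{\lambda}{\Lambda}\tag{14}$$

*attain the rate $\sqrt\delta$, where $\delta=(\Lambda-\lambda)/(\Lambda+\lambda)$. With these gains, the algorithm is stable under all such schedules for $\mu$ below a schedule-independent threshold.*

*Remark 2 (Cost of Rotation):* Consider a fixed bridge set whose extreme nonzero eigenvalues are $\lambda$ and $\Lambda$. For an eigenvalue $\lambda'$, the two poles of the PI loop have product $1-\kappa\lambda'$. Every PI tuning therefore has rate at least

$$\max\{|1-\kappa\lambda|,|1-\kappa\Lambda|\}^{1/2}\ge\sqrt\delta.$$

Thus (14) guarantees under arbitrary rotation the best rate that a PI loop can achieve without rotation.

*Remark 3 (Comparison With Existing Results):* The network-dependent lower bound in [13, Prop. 8] is $\delta$. It covers a wider class, with several messages per iteration and nonvanishing gradient feedback. Proposition 4 concerns the single-message loop that remains as $\mu\to0$. For that loop it raises the bound to $\sqrt\delta$, shows that this is attained, and uses only Laplacians of the form (2).

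### D. Example

Take a ring of four sensors with bridge sets $\{1,3\}$ and $\{2,4\}$. The first Laplacian has eigenvalues $2/3$, $2$ and $4/3$, with eigenvectors $(1,0,-1,0)$, $(0,1,0,-1)$ and $(1,-1,1,-1)$. The second exchanges the first two eigenvalues.

If a fair coin selects the set for each round, then $\bar{\mathbf A}=(4/3)\mathbf I$, $\mathbf W=\pm\mathrm{diag}(1/2,-1/2,0)$ and $\varrho=1/4$. With the original tuning, bounded regressors and small $\mu$, rounds of at most seven iterations are stable. Rounds of nine or more diverge in mean square. The tuning (14) is $\kappa=3/4$, $a=1/3$, and guarantees the loop rate $1/\sqrt2$ for every schedule of these two sets.

## V. Concluding Remarks

The bridges of D-LMS can be rotated, provided the schedule or the gains are chosen with care. Under the original small-gain tuning, i.i.d. rounds are governed by the threshold $n\varrho=2$. Given eigenvalue bounds, the gains (14) tolerate every admissible schedule at small step-sizes and optimize the worst-case loop rate.

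We have not treated the boundary $n\varrho=2$, the almost sure threshold for random rounds, or the steady-state mean-square error. As in [11], boundedness concerns the estimates and the sums of multipliers, not each multiplier. The networks that attain (12) are large and specially constructed, so a particular network may tolerate gains outside (13).

## Appendix

### A. Proof of Lemma 1

Stack the $\mathbf u_j^b$ in $\mathbf u^b$, with zeros outside $\mathcal N_b$. For an active bridge, (3) and (4) give

$$\mathbf u^b(t)=\mathbf P_b[\mathbf u^b(t-1)+\tilde{\mathbf s}(t)]+\mathbf n^b(t),$$

where $\mathbf n_j^b:=-\boldsymbol\eta_j^b-|\mathcal N_b|^{-1}\sum_l\bar{\boldsymbol\eta}_b^l$ on $\mathcal N_b$. By (6), $(\mathbf I-\mathbf P_b)\mathbf u^b(t)$ is zero until $b$ is first active. Afterwards it equals $(\mathbf I-\mathbf P_b)\mathbf n^b(\tau)$, where $\tau$ is the latest activation time. By a3) and a4), its mean norm is uniformly bounded.

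The same then holds for $(\mathbf I-\boldsymbol\Pi)\mathbf y(t)$, since $(\mathbf I-\boldsymbol\Pi)\mathbf P_b=\mathbf 0$. It also holds for

$$\boldsymbol\nu(t):=\sum_{b\in\mathcal B(t)}\big[\mathbf n^b(t)-(\mathbf I-\mathbf P_b)\mathbf u^b(t-1)\big].$$

Summing over $b$ gives $\mathbf y(t+1)=\mathbf y(t)+\mathbf A(t)\tilde{\mathbf s}(t)+\boldsymbol\nu(t)$. Let $\mathbf g(t)$ stack the integrable vectors $2\mathbf h_j(x_j-\mathbf h_j^T\mathbf s_0)$. Then (5) reads

$$\tilde{\mathbf s}(t+1)=[\mathbf I-\mu\mathbf H(t+1)]\tilde{\mathbf s}(t)+\mu\mathbf g(t+1)-\kappa(1+a)[\mathbf A(t)\tilde{\mathbf s}(t)+\boldsymbol\nu(t)]-\kappa a\mathbf y(t).$$

Projecting these recursions yields (7), with $\mathbf f$ linear in $\mathbf g$, $\boldsymbol\nu$ and $(\mathbf I-\boldsymbol\Pi)\mathbf y$. □

### B. Proof of Lemma 2

Extend the data to a two-sided stationary sequence, and put $\bar{\mathbf H}:=(2/J)\sum_j\mathbf h_j\mathbf h_j^T$. By a2), there are $q_0$ and $\epsilon_0>0$ with

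$$\Pr\Big[\sum_{t=1}^{q_0}\bar{\mathbf H}(t)\succeq\epsilon_0\mathbf I\Big]>\tfrac12.$$

Divide time into blocks of length $q\ge4q_0$, with $q$ a multiple of $n$. Let $\chi_k=1$ if $\sum\bar{\mathbf H}\succeq\epsilon_0\mathbf I$ over block $k$, and $\chi_k=0$ otherwise. At most a quarter of the windows of length $q_0$ cross a block boundary. By the ergodic theorem, the blocks with $\chi_k=1$ therefore have lower density at least $1/4$ a.s., in both time directions.

Let $\Gamma_k$ be the sum of $\|\mathbf H\|$ over block $k$, and let $V:=\|\mathbf m\|^2+Q(\boldsymbol\xi)$. The noise-free transition over the block differs from the one without LMS terms by a matrix of norm $O(e^{\mu\Gamma_k}-1)$. Condition on the data and the past schedule. By (9) and Minkowski's inequality, the expected value of $V$ grows over the block by a factor of at most $e^{C'\mu\Gamma_k}$, for a constant $C'$.

Fix $L\ge1$. If $\Gamma_k\le L$, the difference is $O(\mu)$, and its $\mathbf m$-to-$\mathbf m$ block is $-\mu\sum\bar{\mathbf H}+O(\mu^2)$. The expected new value of $V$ is then at most

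$$(1-2\mu\epsilon_0\chi_k+O(\mu^2))\|\mathbf m\|^2+(1-c\kappa+O(\mu))Q(\boldsymbol\xi)+O(\mu)\|\mathbf m\|\|\boldsymbol\xi\|.$$

The last term is at most $(c\kappa/4)Q(\boldsymbol\xi)+O(\mu^2/\kappa)\|\mathbf m\|^2$. Since $\mu/\kappa\to0$, in both cases the growth factor for small $\mu$ is at most

$$\beta_k:=\exp\big\{\mu\big[\epsilon_0/4-2\epsilon_0\chi_k+C_1\Gamma_k1_{\{\Gamma_k>L\}}\big]\big\},\qquad C_1:=C'+2\epsilon_0.$$

Summing over all $q$ block alignments shows that the long-run average of $\Gamma_k1_{\{\Gamma_k>L\}}$ is a.s. at most $qE[\Gamma_01_{\{\Gamma_0>L\}}]$. Choose $L$ to make this less than $\epsilon_0/(8C_1)$. The long-run average of $\log\beta_k$ is then at most $-\mu\epsilon_0/8$ in both directions.

Let $\boldsymbol\Psi(t,\tau)$ be the noise-free transition matrix. Given the data, $E\|\boldsymbol\Psi(t,\tau)\|^2$ is bounded by a constant times the product of the $\beta_k$ over complete blocks, times $e^{2\mu\Gamma_k}$ for each end block. Also $\Gamma_k/|k|\to0$ a.s. Hence, for small $\epsilon>0$, $\sum_te^{2\epsilon t}\|\boldsymbol\Psi(t,0)\|^2<\infty$ a.s. This is exponential convergence.

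The same bound, applied backward, shows that

$$Z_t^2:=\sum_{\tau=0}^te^{2\epsilon(t-\tau)}\|\boldsymbol\Psi(t,\tau)\|^2$$

has conditional expectation bounded by an a.s. finite variable whose law does not depend on $t$. So $\{Z_t\}$ is tight. Finally,

$$\|\boldsymbol\zeta(t)\|\le Z_t\Big[\|\boldsymbol\zeta(0)\|+\sum_{\tau<t}e^{-\epsilon(t-\tau-1)}\|\mathbf f(\tau)\|\Big],$$

and the bracket has bounded mean. With Lemma 1, this proves stability.

For bounded i.i.d. regressors, take $L\ge\sup\Gamma_k$. The $\beta_k$ are then i.i.d. and $\Pr[\chi_k=1]>1/2$, so $E[\beta_k]<1$ for small $\mu$. □

### C. Proof of Lemma 3

Choose $1<\beta<\rho(\boldsymbol\Phi)$ such that $\beta^2$ is not a product of two eigenvalues. Then $\boldsymbol\Phi^T\mathbf Q\boldsymbol\Phi-\beta^2\mathbf Q=\mathbf I$ has a symmetric solution. If $\mathbf Q\preceq\mathbf 0$, this equation gives $-\mathbf Q\succ\mathbf 0$ and $\rho(\boldsymbol\Phi)<\beta$, a contradiction. So some $\boldsymbol\zeta_0$ has $\boldsymbol\zeta_0^T\mathbf Q\boldsymbol\zeta_0>0$. For small $\epsilon$, every $\boldsymbol\Phi_l$ satisfies $\boldsymbol\Phi_l^T\mathbf Q\boldsymbol\Phi_l\succeq\beta^2\mathbf Q$. Iterating proves the claim. □

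### D. Proof of Proposition 1

The operator $\mathcal S$ is self-adjoint for the trace inner product and preserves positive semidefiniteness. Since $\mathrm{tr}\,\mathcal S(\mathbf I)=E\,\mathrm{tr}\,\mathbf W^2$, we have $\varrho=0$ exactly when $\mathbf W=\mathbf 0$ a.s.

For the rest we use a perturbed Lyapunov function, in the spirit of [1]. Put

$$\omega:=\sqrt\kappa,\qquad\mathbf M(\mathbf A):=\begin{bmatrix}\mathbf 0&-\mathbf I\\\mathbf A&\mathbf 0\end{bmatrix}.$$

Then $\mathbf T=\mathbf I+\omega\mathbf M(\mathbf A)-\omega^2\mathrm{bdiag}(2\mathbf A,\mathbf 0)$ and $\mathbf M(\mathbf A')\mathbf M(\mathbf A)=-\mathrm{bdiag}(\mathbf A,\mathbf A')$. The transition over a round is therefore

$$\boldsymbol\Phi=\mathbf I+\omega n\mathbf M(\hat{\mathbf A})-\omega^2\mathrm{bdiag}(\hat{\mathbf D}_1,\hat{\mathbf D}_2)+O(\omega^3),$$

where the $\hat{\mathbf D}_i$ are symmetric and $\hat{\mathbf D}_1+\hat{\mathbf D}_2=n(n+1)\hat{\mathbf A}$. Write $\mathbf D_i:=E[\hat{\mathbf D}_i]$ and $\bar{\mathbf M}:=\mathbf M(\bar{\mathbf A})$, and expand

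$$E[\boldsymbol\Phi^T\mathbf Q\boldsymbol\Phi]=\mathbf Q+\omega\mathcal L_1\mathbf Q+\omega^2\mathcal L_2\mathbf Q+O(\omega^3),$$

where $\mathcal L_1\mathbf Q=n(\bar{\mathbf M}^T\mathbf Q+\mathbf Q\bar{\mathbf M})$.

For symmetric $\mathbf X$ commuting with $\bar{\mathbf A}$, let $\mathbf Y:=\mathbf X\bar{\mathbf A}^{-1}$ and $\mathbf Q_{\mathbf X}:=\mathrm{bdiag}(\mathbf X,\mathbf Y)$. Then $\mathcal L_1\mathbf Q_{\mathbf X}=\mathbf 0$ and $\mathcal L_2\mathbf Q_{\mathbf X}=\mathrm{bdiag}(\mathbf U_1,\mathbf U_2)$, where

$$\mathbf U_1=n^2E[\hat{\mathbf A}\mathbf Y\hat{\mathbf A}]-\mathbf D_1\mathbf X-\mathbf X\mathbf D_1,\qquad\mathbf U_2=n^2\mathbf X-\mathbf D_2\mathbf Y-\mathbf Y\mathbf D_2.$$

With $\boldsymbol\Omega:=\bar{\mathbf A}^{1/2}$,

$$e^{\tau\bar{\mathbf M}}=\begin{bmatrix}\cos\tau\boldsymbol\Omega&-\boldsymbol\Omega^{-1}\sin\tau\boldsymbol\Omega\\\boldsymbol\Omega\sin\tau\boldsymbol\Omega&\cos\tau\boldsymbol\Omega\end{bmatrix}.$$

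This group is bounded. Hence averaging $e^{\tau\bar{\mathbf M}^T}(\cdot)e^{\tau\bar{\mathbf M}}$ over $\tau$ projects onto the kernel of $\mathcal L_1$ along its range. The average of $\mathrm{bdiag}(\mathbf U_1,\mathbf U_2)$ is $\mathbf Q_{\mathbf X'}$, where

$$\mathbf X'=\tfrac12\big(\langle\mathbf U_1\rangle+\bar{\mathbf A}\langle\mathbf U_2\rangle\big)=n\bar{\mathbf A}\big[\tfrac n2\mathcal S(\mathbf X)-\mathbf X\big].\tag{15}$$

Here we used $\langle E[\hat{\mathbf A}\mathbf Y\hat{\mathbf A}]\rangle=\bar{\mathbf A}(\mathbf X+\mathcal S(\mathbf X))$ and $\mathbf D_1+\mathbf D_2=n(n+1)\bar{\mathbf A}$. We can thus solve $\mathcal L_1\mathbf R=\mathbf Q_{\mathbf X'}-\mathcal L_2\mathbf Q_{\mathbf X}$ for a symmetric $\mathbf R$. The matrix $\mathbf Q:=\mathbf Q_{\mathbf X}+\omega\mathbf R$ satisfies

$$E[\boldsymbol\Phi^T\mathbf Q\boldsymbol\Phi]=\mathbf Q+\kappa\mathbf Q_{\mathbf X'}+O(\kappa^{3/2}).\tag{16}$$

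*i)* Take $\mathbf X=\sum_{k\ge0}(n\mathcal S/2)^k(\mathbf I)\succeq\mathbf I$. Then $\mathbf X'=-n\bar{\mathbf A}$, so (16) gives (9), and Lemma 2 applies.

*ii)* The equation $\mathbf X'-\epsilon\mathbf X=\mathbf I$ is solvable for all but finitely many $\epsilon$. Choose such an $\epsilon>0$ with $1+\epsilon\|\bar{\mathbf A}^{-1}\|<n\varrho/2$. Suppose $\mathbf Z:=-\mathbf X\succeq\mathbf 0$. By (15),

$$\tfrac n2\mathcal S(\mathbf Z)+n^{-1}\bar{\mathbf A}^{-1}=(\mathbf I+\epsilon n^{-1}\bar{\mathbf A}^{-1})\mathbf Z.$$

So $\mathbf Z\succ\mathbf 0$ and $\frac n2\mathcal S(\mathbf Z)\preceq(1+\epsilon\|\bar{\mathbf A}^{-1}\|)\mathbf Z$. Since $\mathcal S$ is positive, this bounds $n\varrho/2$ by $1+\epsilon\|\bar{\mathbf A}^{-1}\|$, a contradiction. Hence $\mathbf X$ has a positive eigenvalue.

Let $V:=\boldsymbol\xi^T\mathbf Q\boldsymbol\xi-\|\mathbf m\|^2$. Without the LMS terms, (16) shows that the expected value of $V$ after a round is at least $(1+\epsilon\kappa)V+c\kappa\|\boldsymbol\zeta\|^2$, for some $c>0$. Bounded regressors change this by $O(\mu)\|\boldsymbol\zeta\|^2$, which is absorbed because $\mu=o(\kappa)$. Therefore

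$$E[V(kn)]\ge(1+\epsilon\kappa)^kV(0).$$

Choose $\mathbf m(0)=\mathbf 0$, $\mathbf w(0)=\mathbf 0$ and $\mathbf d(0)^T\mathbf X\mathbf d(0)>0$, so that $V(0)>0$ for small $\mu$. Then $E\|\boldsymbol\zeta(kn)\|^2$ grows exponentially. The claim follows because $\mathbf w$ is a running sum of the vectors $\omega\mathbf A\mathbf d$. □

### E. Proof of Proposition 2

Let $\mathbf A_1\ne\mathbf A_2$ be the Laplacians and $\mathbf M_i:=\mathbf M(\mathbf A_i)$. For some real $\theta$, the matrix $(1-\theta)\mathbf A_1+\theta\mathbf A_2$ has a negative eigenvalue. Then $(1-\theta)\mathbf M_1+\theta\mathbf M_2$ has a positive eigenvalue. For small $h>0$, it follows that

$$\boldsymbol\Phi:=e^{\tau_2\mathbf M_2}e^{\tau_1\mathbf M_1},\qquad\tau_1:=h(1-\theta),\quad\tau_2:=h\theta,$$

has spectral radius above one.

One of the $\tau_i$ is negative. We replace it using recurrence, a device from geometric control [5]. Each $\mathbf M_i$ is similar to a skew-symmetric matrix, so $e^{\tau\mathbf M_i}$ is almost periodic. Given $\epsilon>0$, every interval of some fixed length thus contains a $\tau$ with $\|e^{\tau\mathbf M_i}-e^{\tau_i\mathbf M_i}\|<\epsilon$. Rounding $\tau$ to a multiple of $\omega$ gives integers $n_i\in[n,n+C/\omega]$ with

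$$\|e^{n_i\omega\mathbf M_i}-e^{\tau_i\mathbf M_i}\|<\epsilon+O(\omega).$$

One noise-free step with bridge set $i$ equals $\mathrm{bdiag}(\mathbf I,e^{\omega\mathbf M_i})+O(\kappa)$, uniformly in the regressors. The leading term is an isometry in a fixed norm. So $n_i$ steps accumulate an error $O(n_i\kappa)=O(c+C\omega)$, provided $n_i\kappa\le1$. Choose $\epsilon$ and $c$, and then $\mu$, small enough. Every period's transition is then as close to $\mathrm{bdiag}(\mathbf I,\boldsymbol\Phi)$ as Lemma 3 requires. □

### F. Proof of Proposition 3

*Upper bound.* We use the discrete-time bounded real lemma, a case of the Kalman–Yakubovich–Popov lemma [10]. If $\rho(\mathbf F_0)<1$ and $|\mathbf c^T(z\mathbf I-\mathbf F_0)^{-1}\mathbf b_0|<1$ on $|z|=1$, there is an inner-product norm $\|\cdot\|_*$ with

$$\|\mathbf F_0\mathbf v+\mathbf b_0u\|_*^2+(\mathbf c^T\mathbf v)^2\le\|\mathbf v\|_*^2+u^2\quad\text{for all real }\mathbf v,u.$$

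Let $\mathcal D$ have center $\ell_0$ and radius $R$, and let $r$ exceed the right-hand side of (12). Set $\mathbf F_0:=(\mathbf F-\ell_0\mathbf b\mathbf c^T)/r$ and $\mathbf b_0:=R\mathbf b/r$. Then $\rho(\mathbf F_0)<1$, and $1+u\,\mathbf c^T(z\mathbf I-\mathbf F_0)^{-1}\mathbf b_0\ne0$ for $|z|=1$ and all complex $|u|\le1$. So the lemma applies.

Taking $u=(\ell_0-\ell)\mathbf c^T\mathbf v/R$ gives $\|\mathbf F-\ell\mathbf b\mathbf c^T\|_*\le r$ for $\ell\in[\ell_1,\ell_2]$. Diagonalize $\mathbf A(t)$ orthogonally. Each step of (11) then multiplies

$$Q(\boldsymbol\xi):=\sum_j\|\boldsymbol\xi_j\|_*^2\tag{17}$$

by at most $r^2$.

*Lower bound, step 1: a rotating plane.* By continuity, it suffices to treat $\ell$ on a circle whose diameter $[\ell_1',\ell_2']\subset(\ell_1,\ell_2)$ has distinct rational endpoints. Such points are dense in $\mathcal D$. Write $\ell_1'=\kappa\alpha$ and $\ell_2'=\kappa(\alpha+\beta)$ with positive integers $\alpha,\beta$. Then

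$$\ell=\ell_0'-R'e^{i\varphi},\qquad \ell_0':=\kappa(\alpha+\beta/2),\quad R':=\kappa\beta/2.$$

Let $z=|z|e^{i\vartheta_0}$ be an eigenvalue of $\mathbf F-\ell\mathbf b\mathbf c^T$ of largest modulus. Choose the phase of its eigenvector $\mathbf v$ so that $\overline{\mathbf c^T\mathbf v}=e^{i\varphi}\mathbf c^T\mathbf v$.

Identify $\mathbb R^2$ with $\mathbb C$, and replace $\kappa\mathbf A(t)$ in (11) by the real-linear map

$$x\mapsto\ell_0'x-R'e^{2i\vartheta t}\,\bar x.\tag{18}$$

As in the example of [8], pass to the rotating variable $\boldsymbol\psi(t):=e^{-i\vartheta t}\boldsymbol\xi(t)$. It evolves under the constant real-linear map

$$\mathcal T_\vartheta\boldsymbol\psi:=e^{-i\vartheta}\big[\mathbf F\boldsymbol\psi-\mathbf b\big(\ell_0'\mathbf c^T\boldsymbol\psi-R'\,\overline{\mathbf c^T\boldsymbol\psi}\big)\big].$$

We have $\mathcal T_{\vartheta_0}\mathbf v=|z|\mathbf v$. Given $\epsilon>0$, continuity yields integers $k_0$ and $N\ge3$, with $N\equiv1\pmod{2\alpha}$, such that $\rho(\mathcal T_\vartheta)>|z|-\epsilon$ for $\vartheta=\pi k_0/N$.

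*Step 2: a round-robin tournament.* On functions on $\mathbb Z_N$, let $(\mathbf R_kf)(l):=f(k-l)$ and

$$\mathbf L_k:=\alpha\boldsymbol\Pi+\tfrac\beta2(\mathbf I-\mathbf R_k).$$

The eigenvalues of $\mathbf L_k$ on $\mathbf 1^\perp$ are $\alpha$ and $\alpha+\beta$. The functions $l\mapsto\mathrm{Re}(\bar xe^{2\pi il/N})$, $x\in\mathbb C$, form an invariant plane in $\mathbf 1^\perp$. On it, $\mathbf R_k$ acts as $x\mapsto e^{2\pi ik/N}\bar x$. So $\kappa\mathbf L_{k_0t}$ acts as (18).

*Step 3: bridge sets.* Build a network from three kinds of sensors.

- There are $N$ *classes*, indexed by $\mathbb Z_N$, each of $\sigma$ sensors.
- There are $\alpha$ *hubs*, linked to each other and to all class sensors.
- For each pair of distinct classes $l,l'$ there are $\beta$ *relays* of color $l+l'\in\mathbb Z_N$, linked to all sensors of these two classes.

Each color has $\beta(N-1)/2$ relays, a multiple of $\alpha$. Partition the relays into groups with exactly $\alpha$ relays of each color, and make each group a clique. There are no other links.

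Let $\mathcal B_k$ consist of the hubs and the relays of color $k$. It is a bridge set, and every hub and relay has exactly $\alpha$ bridges in its neighborhood.

A zero-sum vector supported on one class is an eigenvector of $\mathbf A_{\mathcal B_k}$, with eigenvalue $\alpha$ or $\alpha+\beta$. The complementary invariant subspace consists of the vectors that are constant on each class, and its dimension does not depend on $\sigma$. As $\sigma\to\infty$, hubs and relays carry vanishing weight in every neighborhood average. In the coordinates given by class, hub and relay values, $\mathbf A_{\mathcal B_k}$ therefore tends to a block triangular matrix with diagonal blocks $\mathbf L_k$ and $\alpha\mathbf I$.

Hence, for large $\sigma$, the $N$-periodic schedule $\mathcal B(t)=\mathcal B_{k_0t}$ is admissible. Modulo constant vectors, its transition over a period tends to a block triangular matrix whose class block contains $\pm\mathcal T_\vartheta^N$ on an invariant subspace. By continuity of the spectral radius, its rate exceeds $|z|-\epsilon$ for large $\sigma$. □

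### G. Proof of Corollary 1

The PI loop has characteristic polynomial $(z-1)^2+\ell[(1+a)z-1]$. For real $\ell$, the Jury test shows that both roots lie in $|z|<1$ exactly when $0<\ell<4/(2+a)$. So $\theta_2>0$ is necessary. Given this, continuity shows that $r(K)<1$ exactly when no $\ell\in\mathcal D$ produces a root on the unit circle.

The point $z=1$ is never a root. A root $z=e^{i\phi}\ne1$ corresponds to

$$1/\ell=(2+a)/4+aY^2+iY,\qquad Y:=\tfrac12\cot(\phi/2).$$

Inversion maps $\mathcal D$ to the disc with diameter $[1/\ell_2,1/\ell_1]$. With $u:=aY^2$, the above point lies in that disc exactly when

$$(u-\theta_1)(u-\theta_2)+u/a\le0.$$

This has a solution $u\ge0$ exactly when $(\sqrt{\theta_1}-\sqrt{\theta_2})^2\ge1/a$, which proves (13).

*i)* Apply Lemma 2 with $n=1$ and the form (17).

*ii)* If $\theta_2<0$, then $\ell_2$ gives a root below $-1$. In the other case, an interior point of $\mathcal D$ gives a root on the unit circle. Moving that root slightly outward keeps $\ell=-1/G(z)$ in $\mathcal D$. Either way $r(K)>1$. Proposition 3 supplies a periodic schedule with rate above one, and Lemma 3 applies for small $\mu$.

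*iii)* Let $a=1$ and $v:=\sqrt{\theta_2}$. Condition (13) gives

$$\frac{\ell_2}{\ell_1}<\frac{(v+1)^2+3/4}{v^2+3/4}=3-\frac{2(v-1/2)^2}{v^2+3/4}\le3.$$

Conversely, for $\ell_2=1$ the condition reads $\ell_1>1/3$. □

### H. Proof of Proposition 4

The lower bound adapts the conformal mapping argument of [14]; see [7] for related bounds in optimization. Let $\ell_0:=(\ell_1+\ell_2)/2$. The map $\ell\mapsto\delta\ell/[(1-\delta^2)\ell_0-\ell]$ sends the exterior of $\mathcal D$, including infinity, onto the open unit disc. Composing it with $-1/G$ gives

$$B(z):=\frac{-\delta}{1+(1-\delta^2)\ell_0G(z)}.$$

By minimality, the eigenvalues of $\mathbf F-\ell\mathbf b\mathbf c^T$ are the solutions of $-1/G(z)=\ell$. By Proposition 3, $r(K)\le r$ therefore holds exactly when $|B(z)|<1$ for all $|z|>r$.

Suppose this holds for some $r\in(0,1)$. As a function of $r/z$, $B$ is analytic and bounded by one on the unit disc. It equals $-\delta$ at the origin, because $G$ is strictly proper. It has a zero of order $k+1$ at the point $r$. The Schwarz lemma gives $\delta\le r^{k+1}$.

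Conversely, for $r=\delta^{1/(k+1)}$, define $G$ by

$$(1-\delta^2)\ell_0G(z)=\Big(\frac{z-r^2}{z-1}\Big)^{k+1}-1.$$

Then $K=(z-1)G$ is proper, with a pole of order $k$ at one. Moreover $B(z)=-[r(z-1)/(z-r^2)]^{k+1}$, which has modulus below one for $|z|>r$.

For the gains (14), we have $a=(1-\delta)/(1+\delta)$ and $\|\mathbf I-\kappa\mathbf A(t)\|\le\delta$ on $\mathbf 1^\perp$. Let

$$Q(\boldsymbol\xi):=\|\mathbf d+\sqrt\kappa\,\mathbf w\|^2+\delta\|\mathbf d\|^2.$$

Expanding with $\delta(1+a)=1-a$ gives

$$Q(\mathbf T(t)\boldsymbol\xi)=\delta\|\mathbf d+\sqrt\kappa\,\mathbf w\|^2+\|(\mathbf I-\kappa\mathbf A(t))\mathbf d\|^2\le\delta\,Q(\boldsymbol\xi).$$

This proves the rate $\sqrt\delta$. Stability follows from Lemma 2 with $n=1$. □

## References

[1] G. Blankenship and G. C. Papanicolaou, "Stability and control of stochastic systems with wide-band noise disturbances. I," *SIAM J. Appl. Math.*, vol. 34, 1978.

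[2] S. Colla and J. M. Hendrickx, "Automatic performance estimation for decentralized optimization," arXiv:2203.05963.

[3] W. B. Heinzelman, A. P. Chandrakasan, and H. Balakrishnan, "An application-specific protocol architecture for wireless microsensor networks," *IEEE Trans. Wireless Commun.*, vol. 1, 2002.

[4] F. Iutzeler, P. Bianchi, P. Ciblat, and W. Hachem, "Asynchronous distributed optimization using a randomized alternating direction method of multipliers," in *Proc. IEEE Conf. Decision Control*, 2013.

[5] V. Jurdjevic and H. J. Sussmann, "Control systems on Lie groups," *J. Differential Equations*, vol. 12, 1972.

[6] S. S. Kia, J. Cortés, and S. Martínez, "Distributed convex optimization via continuous-time coordination algorithms with discrete-time communication," *Automatica*, vol. 55, 2015.

[7] L. Lessard and P. Seiler, "Direct synthesis of iterative algorithms with bounds on achievable worst-case convergence rate," in *Proc. Amer. Control Conf.*, 2020.

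[8] L. Markus and H. Yamabe, "Global stability criteria for differential systems," *Osaka Math. J.*, vol. 12, 1960.

[9] A. Nedić, A. Olshevsky, and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM J. Optim.*, vol. 27, 2017.

[10] A. Rantzer, "On the Kalman–Yakubovich–Popov lemma," *Syst. Control Lett.*, vol. 28, 1996.

[11] I. D. Schizas, G. Mateos, and G. B. Giannakis, "Distributed LMS for consensus-based in-network adaptive processing," *IEEE Trans. Signal Process.*, vol. 57, no. 6, 2009.

[12] V. Solo, "The stability of LMS," *IEEE Trans. Signal Process.*, vol. 45, no. 12, 1997.

[13] A. Sundararajan, B. Van Scoy, and L. Lessard, "Analysis and design of first-order distributed optimization algorithms over time-varying graphs," *IEEE Trans. Control Netw. Syst.*, vol. 7, 2020; arXiv:1907.05448.

[14] A. Tannenbaum, "Feedback stabilization of linear dynamical plants with uncertainty in the gain factor," *Int. J. Control*, vol. 32, 1980.

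[15] Z. J. Towfic and A. H. Sayed, "Stability and performance limits of adaptive primal-dual networks," *IEEE Trans. Signal Process.*, vol. 63, 2015.

[16] M. E. Valcher and I. Zorzan, "On the consensus of homogeneous multi-agent systems with arbitrarily switching topology," *Automatica*, vol. 84, 2017.
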